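\documentclass[11pt,a4paper]{amsart}

\usepackage[utf8]{inputenc}
\usepackage{bm}
\usepackage{amsfonts,amsmath,amsthm}
\usepackage[margin=3cm]{geometry}
\usepackage[round]{natbib}

\newcommand{\Prob}{\mathbb{P}}
\newcommand{\coloneqq}{\mathrel{\mathop:}=}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]

\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{example}{Example}[section]

\begin{document}

\title[A short proof of the non-exchangeability bound]{A Short Proof of the Maximal Non-Exchangeability Bound in Dimension \textit{d}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Harder and Stadtm\"uller showed that permuting the arguments of a copula of dimension $d\ge2$ changes its value by at most $(d-1)/(d+1)$, and that this constant is attained. We give a short, self-contained proof of both statements. The bound is a weighted sum of three elementary estimates, and it is attained by $d$ rotations of a single uniform random variable. We also determine for which pairs of a point and a permutation some copula attains the bound.
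\end{abstract}
\maketitle

\section{Introduction}
By the theorem of \citet{Sklar}, the law of a random vector with continuous margins is determined by these margins and a unique copula. Many common models, the Archimedean ones among them, use copulas which do not depend on the order of their arguments. To judge a departure from this symmetry, one needs to know how large it can be.

Throughout, $d\ge2$ is an integer and inequalities between vectors are meant componentwise. For $\bm{u}\in[0,1]^d$ and a permutation $\pi\in S_d$ we put $\bm{u}_\pi\coloneqq(u_{\pi(1)},\ldots,u_{\pi(d)})^\top$.

\begin{definition}
A \emph{$d$-copula} is a function $C(\bm{u})=\Prob(\bm{U}\le\bm{u})$, $\bm{u}\in[0,1]^d$, where each component of the random vector $\bm{U}=(U_1,\ldots,U_d)^\top$ is uniformly distributed on $[0,1]$. It is \emph{exchangeable} if $C(\bm{u})=C(\bm{u}_\pi)$ for all $\bm{u}$ and $\pi$.
\end{definition}

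For $d=2$, \citet{KM} and \citet{Nelsen2007} proved that
\begin{equation}\label{bivEq}
  \lvert C(u_1,u_2)-C(u_2,u_1)\rvert
  \le\min\bigl\{u_1,\,u_2,\,1-u_1,\,1-u_2,\,\lvert u_1-u_2\rvert\bigr\}\le\frac13
\end{equation}
and that $\frac13$ is attained. \citet{HS} found the sharp constant $\frac{d-1}{d+1}$ for arbitrary $d$, and theirs is the only earlier proof for general $d$ known to us. For the upper bound they estimate the effect of one transposition and factor $\pi$ into suitably chosen transpositions. For sharpness they write down a sum of $d$ minima with cyclic indices. They evaluate it by a monotonicity argument with separate cases for even and odd $d$, and they see that it is a copula by matching it with a multivariate shuffle of Min \citep{MST,DFS}.

This note removes these steps. We compare both $\bm{u}$ and $\bm{u}_\pi$ with one point on the diagonal, so $\pi$ need not be factored. We describe the extremal copula by a random vector, so it is a copula by definition, and its two relevant values are lengths of intervals. No result from the literature is used in the proofs.

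\section{Main Result}
We abbreviate
\begin{equation*}
  \theta\coloneqq\frac{d-1}{d+1}
\end{equation*}
and prove the following theorem in its original form.

\begin{theorem}[\citealp{HS}]\label{mainThm}
Let $d\ge2$. Every $d$-copula $C$ satisfies
\begin{equation}\label{mainEq}
  \lvert C(\bm{u})-C(\bm{u}_\pi)\rvert\le\theta
  \qquad\text{for all }\bm{u}\in[0,1]^d\text{ and all }\pi\in S_d,
\end{equation}
and equality holds for a suitable choice of $C$, $\bm{u}$ and $\pi$.
\end{theorem}

\noindent\textbf{Remarks:}\\
i) The three estimates \eqref{threeEq} below are those of Corollary~3.1 in \citet{HS}, and for $d=2$ they amount to the first inequality in \eqref{bivEq}. What we change is the derivation of the first estimate and the way the three are combined.\\[1mm]
ii) The extremal copula, point and permutation in Lemma~\ref{sharpLemma} are also those of \citet{HS}; we contribute the description by rotations and the resulting verification. Representing a shuffle by piecewise translations of one uniform variable is standard. So is the idea of making the events $\{U_i>u_i\}$ disjoint in order to reach the lower Fr\'echet--Hoeffding bound at a given point (for this bound see \citealp[Section~2.10]{Nelsen2006}).\\[1mm]
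iii) In a similar spirit, \citet{Ansari} uses a direct coupling to obtain copulas with prescribed values along an increasing track. Our situation is different, since $\bm{u}$ and $\bm{u}_\pi$ have the same sum and are therefore incomparable unless they are equal.

\section{Proof of the main result}
Let $C$ be the copula of $\bm{U}$ and let $\bm{x}\le\bm{y}$ be points of $[0,1]^d$. The event $\{\bm{U}\le\bm{y}\}$ contains $\{\bm{U}\le\bm{x}\}$, and their difference is covered by the events $\{x_i<U_i\le y_i\}$. Hence
\begin{equation}\label{lipEq}
  C(\bm{x})\le C(\bm{y})\le C(\bm{x})+\sum_{i=1}^d(y_i-x_i).
\end{equation}
The case $\bm{y}=(1,\ldots,1)^\top$, together with $C(\bm{x})\le\Prob(U_i\le x_i)$, gives the familiar bounds
\begin{equation}\label{fhEq}
  \sum_{i=1}^d x_i-d+1\le C(\bm{x})\le\min_i x_i .
\end{equation}

\begin{lemma}\label{upperLemma}
Inequality \eqref{mainEq} holds for every $d$-copula $C$.
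\end{lemma}
\begin{proof}
The vectors $\bm{u}$ and $\bm{u}_\pi$ have the same minimum $m$ and the same sum $s$, and both lie above $\bm{m}\coloneqq(m,\ldots,m)^\top$. By \eqref{lipEq} and \eqref{fhEq}, each of the intervals
\begin{equation*}
  \bigl[C(\bm{m}),\,C(\bm{m})+s-dm\bigr],\qquad[s-d+1,\,m],\qquad[0,\,m]
\end{equation*}
contains both $C(\bm{u})$ and $C(\bm{u}_\pi)$. So $\Delta\coloneqq\lvert C(\bm{u})-C(\bm{u}_\pi)\rvert$ satisfies
\begin{equation}\label{threeEq}
  \Delta\le s-dm,\qquad\Delta\le m-s+d-1,\qquad\Delta\le m .
\end{equation}
Adding these inequalities with weights $1$, $1$ and $d-1$ gives $(d+1)\Delta\le d-1$.
\end{proof}

We turn to sharpness. Put
\begin{equation*}
  c_i\coloneqq\min\Bigl\{\frac{2i}{d+1},\,1\Bigr\}\quad(0\le i\le d),
  \qquad
  u_i^\ast\coloneqq1-(c_i-c_{i-1})\quad(1\le i\le d),
\end{equation*}
so that $0=c_0\le c_1\le\dots\le c_d=1$. Let $V$ be uniformly distributed on $(0,1]$, and for $1\le i\le d$ rotate it by $c_i$:
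\begin{equation*}
  U_i\coloneqq
  \begin{cases}
    V-c_i & \text{if }V>c_i,\\
    V-c_i+1 & \text{if }V\le c_i.
  \end{cases}
\end{equation*}
This translates $(c_i,1]$ onto $(0,1-c_i]$ and $(0,c_i]$ onto $(1-c_i,1]$. Thus each $U_i$ is uniform, $C^\ast(\bm{u})\coloneqq\Prob(\bm{U}\le\bm{u})$ is a $d$-copula, and
\begin{equation}\label{tailEq}
  \{U_i>1-t\}=\{c_i-t<V\le c_i\}\qquad\text{for }0\le t\le c_i .
\end{equation}

\begin{lemma}\label{sharpLemma}
Let $\pi(i)\coloneqq d+1-i$. Then $C^\ast(\bm{u}^\ast)=0$ and $C^\ast(\bm{u}^\ast_\pi)=\theta$.
\end{lemma}
\begin{proof}
By \eqref{tailEq} we have $\{U_i>u_i^\ast\}=\{c_{i-1}<V\le c_i\}$. One of these events always occurs, so $C^\ast(\bm{u}^\ast)=0$. Next,
\begin{equation*}
  1-u^\ast_{\pi(i)}=c_{d+1-i}-c_{d-i}
  =\left\{\begin{array}{cl}
    0 & \text{if }2i\le d-1\\[1mm]
    \frac{1}{d+1} & \text{if }2i=d\\[1mm]
    \frac{2}{d+1} & \text{if }2i\ge d+1
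  \end{array}\right\}
  =\max\{c_i-\theta,\,0\},
\end{equation*}
so \eqref{tailEq} gives $\{U_i>u^\ast_{\pi(i)}\}=\{\theta<V\le c_i\}$. As $c_d=1$, the union of these events is $\{V>\theta\}$. Hence $C^\ast(\bm{u}^\ast_\pi)=\Prob(V\le\theta)=\theta$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{mainThm}]
Lemma~\ref{upperLemma} is the inequality, and Lemma~\ref{sharpLemma} is a case of equality.
\end{proof}

\begin{example}
For $d=4$ we get $\bm{U}=\bigl(V+\frac35,\,V+\frac15,\,V,\,V\bigr)^\top$ modulo $1$ and $\bm{u}^\ast=\bigl(\frac35,\frac35,\frac45,1\bigr)^\top$. The first three components of $\bm{U}$ exceed those of $\bm{u}^\ast$ when $V$ lies in $\bigl(0,\frac25\bigr]$, $\bigl(\frac25,\frac45\bigr]$ and $\bigl(\frac45,1\bigr]$, respectively. On the other hand, $\bm{U}\le\bigl(1,\frac45,\frac35,\frac35\bigr)^\top$ holds exactly when $V\le\frac35$.
\end{example}

\section{Additional Results}
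This section is not needed for Theorem~\ref{mainThm}. \citet[Lemma~4.2]{HS} also describe the points at which the bound can be attained. They use an induction on the number of indices moved by $\pi$ and, for $d=2n$, a shuffle with $3n-1$ cubes. The method above gives their description more quickly, and it identifies the admissible permutations as well.

\begin{lemma}\label{equalLemma}
Let $\bm{u}\in[0,1]^d$ and $\pi\in S_d$. There is a $d$-copula $C$ with $\lvert C(\bm{u})-C(\bm{u}_\pi)\rvert=\theta$ if and only if
\begin{equation}\label{equalEq}
  \sum_{i=1}^d u_i=d-1
  \qquad\text{and}\qquad
  \min\{u_i,u_{\pi(i)}\}=\theta\quad\text{for all }i .
\end{equation}
\end{lemma}
\begin{proof}
Write $\bm{v}\coloneqq\bm{u}_\pi$ and $w_i\coloneqq\min\{u_i,v_i\}$. Suppose that $\Delta=\theta$ for some copula $C$. Then all three inequalities in \eqref{threeEq} are equalities, so $m=\theta$ and $s=(d+1)\theta=d-1$. By \eqref{lipEq}, both $C(\bm{u})$ and $C(\bm{v})$ lie in the interval $[C(\bm{w}),\,C(\bm{w})+s-\sum_iw_i]$. Therefore $\sum_iw_i\le s-\theta=d\theta$. Since $w_i\ge m=\theta$, every $w_i$ equals $\theta$.

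Conversely, assume \eqref{equalEq}. The numbers
\begin{equation*}
  a_i\coloneqq u_i-\theta,\qquad b_i\coloneqq1-\max\{u_i,v_i\}=1-v_i-a_i
\end{equation*}
are nonnegative, with $\sum_ia_i=\theta$ and $\sum_ib_i=1-\theta$. Partition $(0,\theta]$ into intervals $A_i$ of length $a_i$, and $(\theta,1]$ into intervals $B_i$ of length $b_i$, all open on the left, closed on the right and possibly empty. For each $i$, let $f_i$ be a bijection of $(0,1]$ which translates finitely many subintervals and arranges the four sets
\begin{equation*}
  (0,\theta]\setminus A_i,\qquad(\theta,1]\setminus B_i,\qquad A_i,\qquad B_i
\end{equation*}
from left to right in this order. With $V$ uniform on $(0,1]$, the variables $U_i\coloneqq f_i(V)$ are uniform. Let $C$ be their copula.

Since $a_i+b_i=1-v_i$, we have $\{U_i>v_i\}=\{V\in A_i\cup B_i\}$. These events cover the whole space, so $C(\bm{v})=0$. Now let $V\le\theta$. If $a_i=0$, the first of the four sets is $(0,\theta]$, and so $U_i\le\theta=u_i$. If $a_i>0$, then $v_i=\theta<u_i$, and $V\notin B_i$ gives $U_i\le1-b_i=u_i$. Thus $C(\bm{u})\ge\theta$, and equality follows from Lemma~\ref{upperLemma}.
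\end{proof}

\begin{corollary}
Let $\mathcal{M}$ be the set of all $\bm{u}\in[0,1]^d$ with $u_1\le\dots\le u_d$ at which equality holds in \eqref{mainEq} for some $C$ and some $\pi$. An ordered vector $\bm{u}\in[0,1]^d$ belongs to $\mathcal{M}$ if and only if
\begin{equation}\label{setEq}
  u_1=\dots=u_{\lceil d/2\rceil}=\theta
  \qquad\text{and}\qquad
  \sum_{i=1}^du_i=d-1 .
\end{equation}
Consequently, $\mathcal{M}=\{\bm{u}^\ast\}$ for odd $d$, and $\mathcal{M}$ is a simplex of dimension $\frac d2-1$ for even $d$.
\end{corollary}
\begin{proof}
Under \eqref{equalEq}, all $u_i$ are at least $\theta$, and $\pi$ maps the set $\{i:u_i>\theta\}$ injectively into its complement. This set therefore has at most $\lfloor d/2\rfloor$ elements, which proves \eqref{setEq}. Conversely, for ordered $\bm{u}$, \eqref{setEq} implies \eqref{equalEq} with $\pi(i)=d+1-i$.

Given the first condition in \eqref{setEq}, the second says that the nonnegative, nonincreasing numbers $1-u_i$, $i>\lceil d/2\rceil$, have sum $1-2\lceil d/2\rceil/(d+1)$. For odd $d$ this sum is $0$, which leaves only $\bm{u}^\ast$. For even $d$ it is $\frac1{d+1}$, so the requirement $u_i\ge\theta$ is automatic, and the $d/2$ numbers range over a simplex of dimension $\frac d2-1$.
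\end{proof}

\end{document}
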